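\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}\newcommand{\sR}{{}^*\mathbb R}\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}\newcommand{\cO}{\mathcal O}\newcommand{\mm}{\mathfrak m}
\newcommand{\cC}{\mathcal C}\newcommand{\cN}{\mathcal N}\newcommand{\cF}{\mathcal F}
\newcommand{\uw}{\underline w}\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\st}{st}\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cav}{cav}\DeclareMathOperator{\Err}{Err}

\begin{document}
\title{Semialgebraic Blackwell Approachability Has a Sharp Constant}
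\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blackwell approachability, regret minimization, and gradient equilibrium (GEQ) reduce to one another, and all admit error $O(T^{-1/2})$. These reductions do not say whether an individual problem has an optimal constant in front of $T^{-1/2}$. In the dual language of repeated games with incomplete information, this question has been studied since the 1970s and answered only for special classes of games.

We prove that the constant exists for every semialgebraic problem whose payoff is affine in the Learner's action. This includes every finite game, played in mixed actions, with a polyhedral target. The same theorem shows that $\sqrt T\,(v_T-\cav u)$ converges in every finite Aumann--Maschler game, for any number of states and with no fairness, uniqueness, or smoothness assumption. For general compact convex action sets the constant can fail to exist.
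\end{abstract}

\section{Introduction}
Blackwell approachability (BA) underlies much of online learning \citep{B56}. \citet{ABH} showed that it is algorithmically equivalent to regret minimization. \citet{LHJT} recently added gradient equilibrium \citep{AJT} to the list. Such equivalences transfer guarantees up to constant factors, uniformly over a class of problems.

The next question is how well a \emph{given} problem can be solved. Writing $\Err_T$ for its minimax error at horizon $T$, one hopes for an expansion
\begin{equation}\label{eq:goal}
\Err_T=v+\frac{\kappa}{\sqrt T}+o\Big(\frac1{\sqrt T}\Big),
\end{equation}
where $v=0$ if the target is approachable. Two lines of work lead to \eqref{eq:goal}.
\begin{itemize}
\item \textbf{Rate-preserving reductions.} \citet{DMMSS} compare learning frameworks through the rate of an instance, which they define as a limit of this kind.
\item \textbf{Incomplete information.} \citet{AM} proved that the value of a repeated game with one informed player is $v_T=\cav u+O(T^{-1/2})$. Convergence of $\sqrt T(v_T-\cav u)$ is the central limit problem of that theory. \citet[Remark 2.5]{San} records it as open even for a subclass of the games with $u\equiv0$.
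\end{itemize}

\paragraph{Contributions.} After the preliminaries in Section~\ref{sec:pre}, we prove the following.
\begin{itemize}
\item \textbf{Local comparison.} In Section~\ref{sec:local}, we show that a concave potential for a semialgebraic control problem with small steps can be replaced, locally, by a semialgebraic potential. The latter can be moved from one horizon to another.
\item \textbf{Global comparison.} In Section~\ref{sec:global}, we show that whatever Nature achieves at one large horizon is achievable at all much larger horizons. This gives the main result, Theorem~\ref{thm:main}.
\item \textbf{Applications.} In Section~\ref{sec:app}, we deduce \eqref{eq:goal} and the convergence of the Aumann--Maschler error term in all finite games. We also show that semialgebraicity cannot be dropped.
\end{itemize}

\paragraph{Technical overview.} By duality, Nature controls a martingale with steps of order $\eps=T^{-1/2}$. Its reward varies at spatial scales that vanish with $\eps$, so there is no continuous limiting equation to which a comparison principle could be applied. We therefore compare two horizons directly, taking both to be infinite integers in an ultrapower. There are two obstacles. First, potentials have kinks, and what Nature earns along a kink depends on the reward at every smaller scale. Theorem~\ref{thm:sel} reduces this information to a semialgebraic function. Second, the martingale can pass through unboundedly many scales as it approaches the boundary of its domain. We follow it by a sequence of linear maps between the two problems, and show that switching between these maps wastes little time.

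\subsection{Related work}
\paragraph{Rates for approachability.} \citet{MP} study when the rate $1/T$ is possible. \citet{DMMSS} show that the classical reduction to regret need not preserve optimal rates. \citet{ZZ} extend the connection between BA and GEQ to locally constrained adversaries. For prediction with expert advice, \citet{DK} obtain the limit from a partial differential equation.

\paragraph{The error term of repeated games.} \citet{Z71} showed that the order $T^{-1/2}$ occurs. \citet{MZ76,MZ95} found the limit for $2\times2$ games with two states. \citet{DM} introduced the dual game. He proved convergence for square games in which the informed player has a unique, completely mixed optimal strategy independent of the prior, provided an associated equation has a regular solution. \citet{Gen} gave the martingale formulation used below. We know of no earlier convergence theorem for general finite games.

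\paragraph{Methods.} Proving the existence of a limit from semialgebraicity goes back to \citet{BK}; see \citet{BGV} for extensions and \citet{Vig} for failure without tameness. Those arguments need finitely many states, whereas our state is a belief. We borrow the use of correctors from \citet{Ev}, and the gluing of local pieces from \citet{Ri}.

\section{Models and Preliminaries}\label{sec:pre}
\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm, $d(\cdot,\cdot)$ for distance, and $B(\rho)$ for the ball of radius $\rho$ about $0$. The \emph{slopes} of a concave function $v$ are its supergradients, and $\partial v$ is its superdifferential. For compact convex $F$, let $\psi_F(x)=\min_{z\in F}\ip zx$. An \emph{upper support} of $v$ at $x$ is a function that dominates $v$ near $x$ and equals it at $x$. A continuous function is locally concave if at each point it has a $C^2$ upper support with negative semidefinite Hessian there. The letter $C$ denotes a real constant that may change between lines. Known results are called Propositions.

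\subsection{Approachability and Martingales}
In each round the Learner chooses $a_t\in A$, Nature then chooses $b_t\in B$, and the Learner observes $f(a_t,b_t)\in\R^d$. For a nonempty closed convex target $S$, let
\[
\Err_T=\inf_{\text{Learner}}\ \sup_{b_1,\dots,b_T}\ d\Big(\frac1T\sum_{t=1}^Tf(a_t,b_t),S\Big).
\]
\begin{assumption}\label{as}
The sets $A,B,S$ and the map $f$ are semialgebraic. The set $A$ is compact and convex, and $f$ is bounded and affine in $a$.
\end{assumption}

We treat the more general loss $\max_{p\in U}\ip p{\sum_tf(a_t,b_t)}$, where $U$ is compact, convex and semialgebraic. After adding a coordinate and restricting to a subspace, $U$ lies in a hyperplane $\{m(p)=1\}$, with $m$ linear, and spans a full-dimensional cone $\mathcal P$. Put
\[
\varphi(a,p)=\sup_b\ip p{f(a,b)},\quad u(p)=\min_a\varphi(a,p),\quad c=\cav u,\quad G(P)=\min_a\E\varphi(a,P),
\]
where $\cav u$ is the least concave majorant of $u$ on $\mathcal P$. Define $W_0=0$ and
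\begin{equation}\label{eq:W}
W_{T+1}(p)=\sup\{G(P)+\E W_T(P):\ P\in\mathcal P\text{ finitely supported},\ \E P=p\}.
\end{equation}
Thus $W_T(p)$ is the best total reward of a $T$-step martingale started at $p$. The functional $G$ is concave in the law of $P$ and Lipschitz in $L^1$. Hence $W_T$ is concave. It is also positively homogeneous, and for $p\in U$ one may take $P\in U$.

\begin{proposition}[\citealp{AM,DM,Gen}]\label{prop:dual}
(a) The minimax value of the loss above is $\sup_UW_T$. (b) Consider a finite repeated game with one informed player and observed actions. Let $U$ be the simplex of priors, $A$ the mixed actions of the uninformed minimizer, and $f$ the vector of payoffs indexed by the state. Then $W_T=Tv_T$. (c) $Tc\le W_T\le Tc+C\sqrt T\,m$, and $W_T/T$ is nonincreasing in $T$.
\end{proposition}
We recall the reasons for (a) and (c). By induction and the minimax theorem, the value with $T$ rounds left and accumulated payoff $z$ is $\sup_U\{W_T(p)+\ip pz\}$. For the lower bound in (c), split once and wait. For the upper bound, use $G(P)\le u(\E P)+C\E|P-\E P|$ and Cauchy--Schwarz. For monotonicity, merge the least rewarding step with its successor, or drop it if it is last.

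\subsection{Ultrapowers and Semialgebraic Sets}
We work in a nonprincipal ultrapower $\sR$ of $\R$, as in \citet{AFHL}. We write $\st$ for the standard part, $x\approx y$ if $x-y$ is infinitesimal, and $x\asymp y$ if $x/y$ and $y/x$ are finite. \emph{Saturation} says that countably many internal conditions are jointly satisfiable if every finite subfamily is. Non-internal events and functions are measured by Loeb measure.

Let $K\subset\sR$ be a countable real closed field, and let $K\langle x\rangle$ be the real closure of $K(x)$. ``$K$-definable'' means semialgebraic over $K$, and ``definable'' allows any parameters in $\sR$. The \emph{type} of a point is the collection of $K$-definable sets containing it. Types form a compact metrizable space. We use Tarski's transfer principle, cell decomposition, and definable choice \citep{vdD}.

We also use the minimax theorem in the following form. Suppose $v\mapsto d_v$ is convex under rational convex combinations, and each $d_v$ is a continuous function on a closed set of types. If for every Borel probability measure $\mu$ some $v$ has $\int d_v\,d\mu<\eta$, then some $v$ has $\max d_v<\eta$.

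\begin{proposition}[Preparation \citep{vdDS}]\label{prop:prep}
For every semialgebraic $h(y',y_m)$ there is a finite semialgebraic partition on each piece of which $h$ is within a factor $2$ of $a(y')|y_m-\theta(y')|^q$, with $a,\theta$ semialgebraic and $q\in\mathbb Q$.
\end{proposition}
Putting parameters into $y'$ gives the same statement over $K$.

\begin{proposition}[Barriers \citep{NN}]\label{prop:bar}
Every bounded open convex set has a smooth convex function $\Phi$, with Hessian norms $\|\cdot\|_x$, such that the following hold with $C$ depending only on the dimension. If $\|z\|_x<1$ then $x\pm z$ lie in the set. If $x\pm z$ lie in the set then $|D\Phi(x)z|\le C$. With $\omega(t)=t-\log(1+t)$,
\[
\Phi(y)\ge\Phi(x)+D\Phi(x)(y-x)+\omega(\|y-x\|_x).
\]
On points at distance at least $\delta$ from the boundary, $\Phi$ oscillates by at most $C\log(\mathrm{diam}/\delta)$.
\end{proposition}

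\section{Comparing Two Horizons Locally}\label{sec:local}
\begin{definition}[Local game]
A local game consists of an infinitesimal $e>0$ and an internal reward $r(x,\zeta)$, where $x$ ranges over a ball in $\sR^k$ and $\zeta$ over centered laws of internally finite support. We require that $r(x,0)$ is finite and that, under every coupling,
\begin{equation}\label{eq:lip}
|r(x,\zeta)-r(x',\zeta')|\le C\,\E|x+e\zeta-x'-e\zeta'|/e .
\end{equation}
For each standard bound on the number of atoms, $(e,r)$ must be given by a fixed semialgebraic formula in a parameter tuple $\mathbf a$. With steps restricted to the domain of $v$, put
\[
\mathcal L_{\mathbf a}v(x)=\sup_\zeta\big\{r(x,\zeta)+e^{-2}(\E v(x+e\zeta)-v(x))\big\}.
\]
\end{definition}

\begin{theorem}\label{thm:local}
Let $\mathbf a,\mathbf a'$ be parameters of local games with the same formulas and the same type over $\mathbb Q$. Let $\rho,\kappa>0$ and $c_0$ be real. Suppose $w$ is internal, concave and finite on $B(3\rho)$, with $\mathcal L_{\mathbf a'}w\le c_0$ there. Then some internal concave $v$ on $\sR^k$ satisfies $|v-w|\le\kappa$ on $B(2\rho)$ and $\mathcal L_{\mathbf a}v\le c_0+\kappa$ on $B(\rho)$. Moreover, $v\ge w-C\kappa(1+|x|/\rho)$ for every concave extension of $w$, where $C$ is absolute.
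\end{theorem}

The rest of this section proves Theorem~\ref{thm:local}. Throughout it, $K$ contains the parameters and a nonzero infinitesimal.

\subsection{Dependence on Parameters}
Call $y\in\R^m$ \emph{generic} if its coordinates are algebraically independent over $\st K$, the field of standard parts of finite elements of $K$. Dividing a polynomial by its largest coefficient shows that a $K$-definable property of a generic $y$ holds on a standard ball around it. Call $r>0$ \emph{new} if $r\not\asymp c$ for all $c\in K$. Then the terms of a polynomial in $r$ have distinct orders of magnitude. So $\st K\langle r\rangle=\st K$, and each nonzero element of $K\langle r\rangle$ is $\asymp cr^q$ with $c\in K$, $q\in\mathbb Q$.

\begin{lemma}\label{lem:par}
In each case below there are a closed nowhere dense $K$-definable set $\Sigma$ and a real $C$ such that the claim holds for $y\notin\Sigma$, with $D=\min\{1,d(y,\Sigma)\}$.
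\begin{enumerate}
\item[(a)] A $K$-definable function $h(y)$ is $C^4$, and $|\partial^\alpha h|\le C|h|D^{-|\alpha|}$ for $|\alpha|\le4$.
\item[(b)] Each point $(y,e)$ of a $K$-definable set lies on a local $C^2$ section $e(\cdot)$ of that set with $|\partial^\alpha e_i|\le C|e_i|D^{-|\alpha|}$ at $y$, for $|\alpha|\le2$.
\item[(c)] Suppose that in (b) $y$ is scalar and $e$ is finite. Let $r$ be new and infinitesimal. On some $K$-interval containing $r$, one may instead require $y|e'|+y^2|e''|\le cy^q\le1$, where $c\in K$ and $0<|q|<1$.
\item[(d)] Let $v(y,\cdot)$ be a $K$-definable family of concave functions on a ball about $0$, with finite slopes and $v(y,0)=0$. For $0<\beta<1$, the function
\[
R(y',N)=v(y',N)-\beta|y'-y|^2/D-C|N|^2/(\beta D)
\]
is jointly concave for $|y'-y|<D/2$, $|N|<\beta D/C$. Each $z\in\partial_Nv(y',N)$ gives a slope $(0,z)+O\big((|y'-y|+|N|)/(\beta D)\big)$ of $R$ at $(y',N)$.
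\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply Proposition~\ref{prop:prep} in the variable $y_i$. Let $\Sigma$ contain the boundaries of the pieces and the graphs of $\theta$, and enlarge it so that $\partial_i^2h$ has locally constant sign. On the segment of half-length $D/2$ in direction $y_i$, the function $h$ is convex or concave and bounded by $C|h(y)|$. Hence $|\partial_ih|\le C|h|/D$. Iterate.

(b) Partition the set into $C^2$ manifolds. The $2$-jets of sections of these manifolds form a definable set. Let $D_*(y,e)$ be the supremum of those $t\in[0,1]$ for which some jet at $(y,e)$ has $t^{|\alpha|}|\partial^\alpha e_i|\le|e_i|$, or $0$ if there is no jet. By (a), every $K$-definable section has $D_*(y,e(y))\ge D/C$, for its own $\Sigma$ and $C$. Suppose $\inf_eD_*(y,e)$ vanished on a ball. A section with $D_*$ infinitesimal relative to the radius would make $\Sigma$ infinitesimally dense in the rescaled ball. This is impossible for a subset of an algebraic hypersurface. So, off a nowhere dense set, we can choose a section on which $D_*$ is at most twice the infimum.

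(c) Let $\omega_*(y)$ be the supremum over $e$ of the infimum over jets of $y|e'|+y^2|e''|$. It is finite at $r$ by (b). Choosing a nearly worst section and applying (a) gives $\omega_*(r)\le Cr|e_i'(r)|$ for some $i$. If this is zero we are done. Otherwise it is finite and $\asymp cr^q$. If $q=0$, then $t\mapsto\st((e_i(tr)-e_i(r))/c)$ is a real algebraic function of order $\log t$, which is impossible. Thus $q\neq0$, and $cr^q$ is infinitesimal because $r$ is new. Replace it by a high root, and transfer the inequality to a $K$-interval.

(d) Apply (b) to the set of $(y,z,b)$ with $\ip z\cdot+b\ge v(y,\cdot)$. A tangent plane at $N$ has $0\le b\le C|N|$. So $v$ has upper supports $\ip{z(y')}{N}+b(y')$ whose first and second $y'$-derivatives are $O(|N|/D)$ and $O(|N|/D^2)$, and whose mixed derivatives are $O(1/D)$. The quadratic terms dominate these. Finally, $v$ is uniformly Lipschitz in $N$, so a discontinuity at $(y,N)$ persists for nearby $N$. By dimension, such $y$ are nowhere dense, and we add them to $\Sigma$.
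\end{proof}

\subsection{Technical Lemma: Building a Potential at One Scale}
\begin{definition}[Selection]
A \emph{system} assigns to $x\in\sR^k$ a compact convex set $C(x)\subset\R^k$, constant on each class of a finite $K$-definable partition. A \emph{selection} is a map $z(x)\in C(x)$, not necessarily internal, such that
\begin{equation}\label{eq:cyc}
\sum_j\ip{z(x_j)}{x_{j+1}-x_j}\ge-\delta\sum_j|x_{j+1}-x_j|
\end{equation}
for every cycle with a standard number of points and every real $\delta>0$. We write $F(\mathcal X)$ for the closed convex hull of $z(\mathcal X)$.
\end{definition}
Two facts will be used repeatedly.
\begin{itemize}
\item[(S1)] By Tychonoff's theorem, a selection exists if and only if, for all standard $q$ and $\delta$, any $q$ points can be given slopes that satisfy \eqref{eq:cyc} and lie in finite rational $\delta$-nets of their sets. On a definable ball, each such condition is first-order.
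\item[(S2)] Fix a center $x$ and a scale $\rho$. By \citet[Theorem 24.8]{Ro}, there is a real concave $v_0$ with $v_0(0)=0$ and $z(x+\rho\hat x)\in\partial v_0(\st\hat x)$ for finite $\hat x$. Its slopes lie in the closed convex hull of these values.
\end{itemize}
A \emph{monad} of radius $\rho$ is a set $\cN=\{x+\rho\hat x:\hat x\approx0\}$. It is a $K$-monad if $x$ and $\rho$ can be taken in $K$. Given a selection, call $\cN$ \emph{$\eta$-solvable} if for every real $\beta>0$ some definable concave function on a ball containing $\cN$ has the following properties. Its slopes on $\cN$ are within $\beta$ of $F(\cN)$, and its \emph{defect} $\st d(\partial v(x),C(x))$ is at most $\eta$ on $\cN$. After an arbitrarily small increase of $\eta$ and $\beta$, these properties hold on a ball of radius $\asymp\rho$. For a $K$-monad, the function can then be taken $K$-definable.

\begin{theorem}\label{thm:sel}
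A monad that carries a selection is $\eta$-solvable for every real $\eta>0$.
\end{theorem}

We prove this by induction on $k$, the case $k=0$ being trivial. The next lemma serves both the induction and Theorem~\ref{thm:local}.

Let $v_0$ be a real concave Lipschitz function on an open convex set. Suppose the points with standard part in this set are divided into finitely many $K$-definable classes. Suppose they carry slopes $z(x)\in\partial v_0(\st x)$ that satisfy \eqref{eq:cyc} on cycles of infinitesimal diameter. At a point of class $i$, the defect of a function with gradient $z$ and Hessian $H$ is defined, using standard parts, in one of two ways.
\begin{itemize}
\item[(I)] It is $d(z,C_i)$, where $C_i$ is compact, convex, and contains $z(x)$ for all $x$ of class $i$.
\item[(II)] It is $\sup_\zeta\{r_i(\zeta)+\frac12\E\ip{H\zeta}\zeta\}-c_0$, over standard $\zeta$. Here $w$ and $r=r_{\mathbf a'}$ are as in Theorem~\ref{thm:local}, $v_0=\st w$, $z(x)$ is the standard part of an internal choice of slope of $w$, and $r_i(\zeta)$ is the infimum of $\st r(x,\zeta)$ over the class.
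\end{itemize}
An $m$-dimensional \emph{patch} is, after permuting coordinates, the graph of a $K$-definable map $\phi$ with finite $C^4$ norm on a rational ball in $\sR^m$. It gives coordinates $(y,N)$ through $x=(y,\phi(y)+N)$; for real functions we use $\st\phi$. The points $(y,\st\phi(y))$ with $y$ generic are its \emph{generic points}. Choosing a transcendence basis shows that each point of $\R^k$ is a generic point of one of the countably many patches. So any finite Borel measure is carried, up to small mass, by finitely many disjoint compact sets, each consisting of generic points of one patch.

\begin{lemma}\label{lem:one}
Let $Z$ be a compact set of generic points of an $m$-dimensional patch. Let $\chi\ge0$ be a smooth cutoff, supported in the coordinate domain and equal to $1$ near $Z$. Let $\Theta$ be a real smooth concave $K$-definable function with $|\nabla\Theta|\le\eta$ and $D^2\Theta\le-\sigma I$ on $\operatorname{supp}\chi$, where $\sigma>0$. Fix a real $a>0$ so small that $a\chi|N|+\sigma|x|^2/8$ is convex. Assume either that Theorem~\ref{thm:sel} holds in dimension $k-m$ and $\eta_0=0$, or that we are in case (I) with $m=0$ and the monad of $Z$ is $\eta_0$-solvable.

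Then for every real $\kappa>0$ there is an internal concave $v$ such that:
\begin{enumerate}
\item $v=v_0+\Theta$ off $\operatorname{supp}\chi$, $D^2v\le-\sigma I/2$ on it, and $|v-(v_0+\Theta-a\chi|N|)|\le\kappa$;
\item $v$ is $K$-definable on a standard neighborhood of $Z$;
\item at each $x$ with $\st x\in Z$, $v$ has an upper support on a standard ball, with finite $C^3$ norm, Hessian at most $-\sigma I/2$, and defect at most $\eta_0+3\eta$.
\end{enumerate}
\end{lemma}
The construction is local, so finitely many disjoint sets $Z$ can be treated at once.

\begin{proof}
\emph{Smoothing along the patch.} Let $v_\delta$ be the average of $v_0(y+\chi\xi,N)$ over $\xi$, with a smooth density supported in $B(\delta)$. These changes of variable are $O(\delta)$-close to the identity in $C^2$. So $|v_\delta-v_0|\le C\delta$ and $v_\delta-C\delta|x|^2$ is concave. Near $Z$, $v_\delta$ is smooth in $y$ and concave in $N$. Put
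\[
\hat v=v_\delta+\Theta-a\chi|N|,\qquad V_\delta(y)=v_\delta(y,0),\qquad F_\delta(y)=\partial_Nv_\delta(y,0).
\]
Fix $\beta$ much smaller than $a,\sigma,\eta$, and a large $M$. For $z\in F_\delta(y_1)$ let
\[
Q_z=V_\delta(y)+\ip zN-\beta|y-y_1|^2-M|N|^2 .
\]
At $(y_1,0)$, $\nabla Q_z$ is a supergradient of the semiconcave function $v_\delta$. Restricting the supergradient inequality to $N=0$ gives $D_x^2Q_z\le C\delta I$ there. Let $C_i^\delta(y_1)$ be the compact convex set of those $z\in F_\delta(y_1)$ for which $Q_z$ has class-$i$ defect at most $\eta$ at that point.

\emph{A selection on the normal fiber.} Fix $(y_0,0)\in Z$. Let $(\delta,y_1)\to(0,y_0)$ along a sequence on which $F_\delta(y_1)$ converges and each $C_i^\delta(y_1)$ converges or is empty. We claim that the limit sets admit a selection on $\{(y_0,N):N\approx0\}$.

Choose an infinitesimal $r$ larger than all infinitesimals of $K\langle y_0\rangle$. It is new, so $y_0$ remains generic over $K\langle r\rangle$. Take finitely many $N_j\in B(r)$ with coordinates in $K\langle r,y_0\rangle$. They are the values at $y_0$ of $K\langle r\rangle$-definable maps $N_j(y)$. On a standard ball around $y_0$, each sheet $\Gamma_j(y)=(y,\phi(y)+N_j(y))$ stays in one class $i_j$. By Lemma~\ref{lem:par}(a), $N_j$ has infinitesimal $C^3$ norm there, and each difference $N_j-N_l$ changes by a relative amount $O(|y-y_0|)$.

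Let $z_j$ be the average of the $N$-component of $z(\Gamma_j(y))$ against the smoothing density centered at $y_1$. In case (I), use a finitely additive extension of the integral over real $y$. In case (II), use the standard part of the internal integral. Then $z_j\in F_\delta(y_1)$, and the $z_j$ satisfy \eqref{eq:cyc} at the points $N_j$ with tolerance $O(\delta+|y_1-y_0|)$.

We check that eventually $z_j\in C^\delta_{i_j}(y_1)$. In case (I), the component of $z(\Gamma_j(y))$ along the patch is the derivative of $v_0(y,0)$ for almost every $y$. So $\nabla Q_{z_j}$ is within $O(\delta)$ of an average of points of $C_{i_j}$. In case (II), take a standard centered $\zeta\in\R^m$. The mean of $\Gamma_j(y+e\zeta)$ is $\Gamma_j(y)+e^2b$, with $b\approx\frac12\E D^2\Gamma_j(\zeta,\zeta)$. Apply $\mathcal L_{\mathbf a'}w\le c_0$ at this mean, and use \eqref{eq:lip} and concavity. Up to an infinitesimal,
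\[
r_{i_j}(\st D\Gamma_j\,\zeta)+e^{-2}\big(\E w(\Gamma_j(y+e\zeta))-w(\Gamma_j(y))\big)-\ip{z(\Gamma_j(y))}b\le c_0 .
\]
Integrate, moving the difference quotient onto the density. The middle term becomes $\frac12\E D^2V_\delta(\zeta,\zeta)$. This is the required inequality for steps tangent to the patch, with errors $O(\delta)\E(|\zeta|+|\zeta|^2)$ that $\beta$ and $\eta$ absorb. An additional $N$-component $\nu$ gains at most $C\E|\nu|-M\E|\nu|^2\le C^2/4M$, which is small.

Passing to the limit gives the conditions (S1) on $B(r)$ over $K\langle r,y_0\rangle$, hence over $\sR$. The supremum of the radii at most $1$ on which a given condition holds lies in $K\langle y_0\rangle$, so it is not infinitesimal. This proves the claim.

\emph{Fiber solutions.} By Theorem~\ref{thm:sel} and genericity, each limit system has a $K$-definable family of solutions $v^f(y,N)$, with errors $\beta$ and $v^f(y,0)=0$, on a standard ball around $(y_0,0)$. Let $R$ be the jointly concave function of Lemma~\ref{lem:par}(d), and shrink the ball so that its slope errors are at most $\beta$. The limit systems over $Z$ form a compact set. Hence finitely many families $v^f$ serve all $(y_1,0)\in Z$ and all small $\delta$, with errors $2\beta$ relative to $F_\delta(y_1)$ and $C_i^\delta(y_1)$. \emph{These families do not depend on $\kappa$.} Under the alternative hypothesis with $m=0$, the assumed solution serves as $v^f$.

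\emph{Gluing.} Fix $\delta$ small in terms of $\kappa$. For $(y_1,0)\in Z$, let $\tilde V$ be the second-order Taylor polynomial of $V_\delta$ at $y_1$. With $M'\ge M+C/(\beta D)$, put
\begin{equation}\label{eq:piece}
P=\tilde V(y)+v^f(y,N)-M'|N|^2+\Theta+\sigma|y-y_1|^2/10-\kappa' .
\end{equation}
This is $R$ plus a smooth function. Replacing $R$ by a suitable tangent plane gives an upper support at each point of a small ball around $(y_1,0)$. For some $z\in C_i^\delta(y_1)$, its gradient is $\nabla Q_z+\nabla\Theta+O(\beta)$ and its Hessian is at most $D^2Q_z-2\sigma I/3$, with $Q_z$ differentiated at $(y_1,0)$. Under the alternative hypothesis, the gradient is instead within $\eta_0+2\eta$ of $C_i$. So $P$ is concave and satisfies item 3.

On a sufficiently small ball, with $F=F_\delta(y_1)$, we have $v^f\ge\psi_F(N)-2\beta|N|$ and $v_\delta\le V_\delta(y)+\psi_F(N)+\beta|N|$. Therefore
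\[
\st(P-\hat v)\ge a|N|/2+\sigma|y-y_1|^2/20-\kappa',
\]
with equality at the center. For small $\kappa'$, then, $P<\hat v$ near the center and $P>\hat v$ near the boundary of the ball, both by standard margins. We may round all constants to rationals. Finitely many of the neighborhoods on which $P<\hat v$ cover $Z$. Let $v$ be the minimum of $\hat v$ and these pieces, each used on its own ball.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sel}}
Assume the theorem in dimensions below $k$, and choose $K$ so that the given monad is a $K$-monad.

\paragraph{Step 1: removing one point.} \emph{Let $\cN$ be a $K$-monad and $x_0\in\cN\cap K^k$. If every $K$-monad in $\cN\setminus\{x_0\}$ is $\eta_0$-solvable, then $\cN$ is $\eta_1$-solvable for all $\eta_1>\eta_0$.}

Normalize $x_0=0$ and the radius to $1$. Fix a small rational $\eta$ and a probability measure $\mu$ on the types in $\cN$. By the minimax theorem, it suffices to find a $K$-definable concave function with slopes within $C\eta$ of $F(\cN)$ and $\mu$-average defect at most $\eta_0+C\eta$. A nonzero point either has new norm or has $|x|\asymp\rho$ for some $\rho\in K$. We build a function for each kind of scale, then join them.

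\emph{New scales.} Push the part of $\mu$ with new norm to the real unit sphere. Up to mass $\eta$, it is carried by disjoint compact sets $Z$ of generic points of patches in the charts $\{x_j=\pm1\}$. Let $\Theta^*$ be $-\eta|x|$ minus the homogeneous extensions of the corresponding terms $a\chi|N|$. For small $a$, it is concave with slopes in $B(2\eta)$.

Fix the type of a new infinitesimal radius. By saturation, its set of realizations has no countable cofinal subset. So the increasing family $F(B(r))$ is eventually constant on it, say equal to $F$. Take $r$ far into that range. At scale $r$, the function in (S2) is $\psi_F$. Give each direction the class and slope of its point of norm $r$. Since $\ip z{\hat x}=\psi_F(\hat x)$ for $z\in\partial\psi_F(\hat x)$, radial displacements telescope. So \eqref{eq:cyc} holds for infinitesimal cycles in the charts. A homogeneous function has its gradient determined by its value and gradient in a chart. After we subdivide the classes into small pieces, the constraints thus become constraints of type (I), up to error $\eta$.

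Apply Lemma~\ref{lem:one} in dimension $k-1$ over $K\langle r\rangle$, and extend homogeneously. For every $\kappa$ we get a function $v(r;x)$ within $C\kappa|x|$ of $\psi_F+\Theta^*$, with defect $O(\eta)$ over $Z$. The parameter $r$ enters only through the finitely many functions $R$ behind \eqref{eq:piece}. Their properties persist on a $K$-interval $I\ni r$, \emph{independent of $\kappa$}. Apply Lemma~\ref{lem:par}(c) to their bounded affine majorants, and shrink $I$ accordingly. Once $\kappa$ is chosen, trim each nonzero endpoint of $I$ by a large standard factor. This discards no new radius. It makes $cr^q$, and hence the variation of each $R$ over $I$, as small as we wish. On the annulus $|x|\in I$ put
\[
V(x)=v(|x|;x)-\kappa|x|-C'c|x|^{q+1}/(q(q+1)).
\]
Letting $r=|x|$ vary changes the gradients of the upper supports by $O(cr^q)$ and their Hessians by $O(cr^{q-1})$. For large $C'$, the last two terms dominate the change in Hessian. So $V$ is locally concave, lies within $C\kappa|x|$ of $\psi_F+\Theta^*$, and has defect $O(\eta)$ over $Z$.

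\emph{Scales in $K$.} For $\rho\in K$, take $v_0$ from (S2) at scale $\rho$. Apply Lemma~\ref{lem:one} on any standard annulus, with very small $\Theta$ and $a$, to sets $Z$ that carry almost all of the mass there. Patches with $m\ge1$ use the induction hypothesis, and those with $m=0$ use the assumption of Step 1. Add a rational polyhedral approximation of $\Theta^*$. This gives a concave $V$ within $\kappa|x|$ of $\rho v_0(x/\rho)+\Theta^*$, with defect $\eta_0+O(\eta)$ on most of the mass.

\emph{Joining.} Choose finitely many annuli at distinct scales in $K$, and a compact set of new types of radii, which with $\{0\}$ carry all but $\eta$ of the mass. By Cousin's lemma in the compact linear order of types, this compact set is covered by finitely many disjoint $K$-intervals as above, each containing its own $r$. After trimming, they avoid the annuli. We now have $J$ ranges of radii in increasing order, with $J$ independent of $\kappa$. Take $\kappa\le\eta/J$. Construct each $V_j$ on its range enlarged by a large standard factor, keeping the enlarged ranges disjoint.

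Let $F_j$ be the closed convex hull of the values of $z$ at the $j$th scale and below. It lies in the superdifferential at $0$ of the function (S2) at the next scale. Hence $V_{j+1}\le\psi_{F_j}+\Theta^*+C\kappa|x|$. Suppose we have built a concave $V^j$ with $V^j(0)=0$ and slopes in $F_j+\partial\Theta^*(0)+B(a_j)$. Let $s$ be the inner radius of the next range, and put
\[
V'=V_{j+1}-(a_j+(C+2)\kappa)|x|+\kappa s .
\]
Then $V'<V^j$ for $|x|\ge s$, and $V'>V^j$ near $|x|=\kappa s/C''$ for large $C''$. Use $\min(V^j,V')$ outside the latter radius, and extend beyond the new range by tangent planes. The result $V^{j+1}$ is concave. The uniform bound on $V_{j+1}$ controls its slopes, so $a_{j+1}=a_j+O(\kappa)$.

Start from $V^0=\ip{z(0)}x$, or directly from $V_1$ if the first range reaches $0$. Either way, $z(0)$ is a slope at $0$. The final function is $K$-definable on a $K$-definable open set containing the points over the sets $Z$. Take the infimum of its tangent planes there and of $\ip{z(0)}x$; we may assume $z(0)\in K^k$, at a cost $\kappa$, by first subtracting $\kappa|x|$. This completes Step 1.

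\paragraph{Step 2: descent.} Suppose the given monad is not $\eta$-solvable. Enumerate $K^k$ and apply Step 1 repeatedly, with summable losses. We obtain nested $K$-monads $\cN_j$, none of them $\eta/2$-solvable, whose radii satisfy $\rho_{j+1}/\rho_j\approx0$. Their intersection $\cN_\infty$ is nonempty by saturation and contains no point of $K^k$. Call a number \emph{small} if its absolute value is below every $\rho_j$.

Choose $x\in\cN_\infty$ of least transcendence degree $m\ge1$ over $K$. After permuting coordinates, $x=(y,\phi(y))$, where $\phi$ is $K$-definable with $|D\phi|\le C$ on an open set containing $y$. Remove from this open set any closed nowhere dense $K$-definable set. The distance from $y$ to the complement is not small. Otherwise, following the graph toward the nearest point would lead to a point of $\cN_\infty$ in the frontier of the graph, which has dimension below $m$. So all $y'$ at small distance from $y$ have the type of $y$. By Lemma~\ref{lem:par}(a), $h(y')/h(y)\approx1$ for every $K$-definable $h$ with $h(y)\neq0$.

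Choose a small $r$ above all small elements of $K\langle y\rangle$, and a small $r'$ with $r/r'\approx0$. At center $x$ and scale $r'$, the standard part of the graph is an affine subspace $\Pi$. Choose $y'$ corresponding to a point where the restriction to $\Pi$ of the function (S2) is differentiable. Then all slopes $z(y',\phi(y')+N)$ with $|N|\le r$ have the same restriction $\tau$ to $\Pi$. Their $N$-components form a selection for the fiber system whose sets are their closed convex hulls, class by class.

By induction, this system has a solution, with any prescribed errors, on a ball of radius $\asymp r$. For fixed complexity and rational constraints, the best radius lies in $K\langle y'\rangle$. So it is not small. We thus obtain a $K$-definable family of fiber solutions on a neighborhood of $x$ whose radius is not small. Let $R$ be given by Lemma~\ref{lem:par}(d). Its $D$ is not small, and $D^2\phi=O(1/D)$. Hence
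\begin{equation}\label{eq:imm}
x''\longmapsto\ip\tau{y''}+R(y'',N'')-C|x''-x|^2/D
\end{equation}
is concave near $x$. When $\rho_j/D\approx0$, the added terms change slopes on $\cN_j$ only infinitesimally. So for each $\beta$ we have a function with defect at most $\eta/4$ and slopes within $C\beta$ of $F(\cN_\infty)$, on a ball about $x$ whose radius is not small.

It remains to make that radius uniform in $\beta$. We first bound the complexity. Let $F'$ be the convex hull of the fiber sets. Make a rational affine change of slopes, and the dual linear change of $N$, so that $B(1)\subset F'+B(\beta)\subset B(2k)$. Enlarge the fiber sets by at most $\eta'=\eta/C$ to rational polytopes from a fixed finite list, and solve with errors $\eta'$. By (S1) and saturation, the complexity of the solution is bounded uniformly over the definable family of transformed partitions. Dividing the solution by $1+3\eta'$ puts its slopes in a polytope inside $F'+B(\beta)$ with boundedly many vertices. The defect remains $O(\eta')$. Therefore \eqref{eq:imm} can be taken of complexity at most $q$, with slopes in a real polytope $M_\beta\subset F(\cN_\infty)+B(C\beta)$ with at most $q$ vertices, where $q$ does not depend on $\beta$.

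Replace the sets $C(\cdot)$ by close rational polytopes. Let $s(M)\le1$ be the supremum of the radii of balls about $x$ that carry a concave function of complexity at most $q$, with defect at most $\eta/3$ and slopes in $M$. This is a definable function of the vertices of $M$.

A definable function takes only finitely many orders of magnitude at real arguments. Indeed, its value is a root of a nonzero polynomial of bounded degree whose coefficients $b_i$ lie in a fixed finite-dimensional real subspace of $\sR$. Such a subspace has finitely many orders of magnitude, and a nonzero root is $\asymp|b_i/b_l|^{1/(l-i)}$ for some $i\ne l$.

No $s(M_\beta)$ is small, so all of them exceed one $\rho_j$. Then $\cN_j$ is $\eta/2$-solvable, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:local}}
Let $K$ be generated by $\mathbf a'$, and fix a small rational $\eta$. Consider $K$-definable $v$ on $B(11\rho/4)$ such that $v+\eta|x|^2/4$ is concave and $|v-w|\le C\eta$. Call $(z,H)$ \emph{admissible} at $x$ if $H\le-\eta I/2$ and
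\[
v(x+\Delta)\le v(x)+\ip z\Delta+\tfrac12\ip{H\Delta}\Delta\qquad\text{for }|\Delta|\le\sqrt e .
\]
For such $H$, consider $\sup_\zeta\{r(x,\zeta)+\frac12\E\ip{H\zeta}\zeta\}-c_0$. It is at most $C/\eta$, and only laws with $\E|\zeta|^2\le C/\eta^2$ matter. Conditioning on a fixed finite partition moves such a law by at most $\eta$ in $L^1$ and lowers its covariance. So we may bound the number of atoms at cost $C\eta$. Let $d_v(x)$ be the positive part of the infimum of this restricted supremum over admissible pairs. Taking $c_0$ rational, as we may, $d_v$ is $K$-definable, and it is convex in $v$.

By \eqref{eq:lip} and total boundedness, there is a finite $K$-definable partition on whose classes $r(\cdot,\zeta)$ oscillates by at most $\eta$, for all these laws. Given a measure on the types in $B(\rho)$, apply case (II) of Lemma~\ref{lem:one} with $\Theta=-\eta|x|^2$, to sets $Z$ that carry all but $\eta^2$ of the mass. Make the result definable as follows: replace $v+\eta|x|^2/4$ by the infimum of its tangent planes near $Z$ and of finitely many rational affine majorants. Over $Z$, the jets of the upper supports are admissible after an arbitrarily small increase of $H$. So the average of $d_v$ is $O(\eta)$. By the minimax theorem, some $v$ has $d_v\le C\eta$ on all of $B(\rho)$.

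Concavity and this bound are first-order statements about $\mathbf a'$. So they also hold for the function defined by the same formula from $\mathbf a$, which has the same standard part. Extend that function by its tangent planes at points of $B(2\rho)$.

By concavity, a step with $|\zeta|>e^{-1/2}$ loses at least $\eta e^{3/2}|\zeta|/4$ against the tangent plane with slope $z$. By \eqref{eq:lip}, this outweighs its contribution to the reward. Setting such steps to zero and recentering therefore gives $\mathcal L_{\mathbf a}v\le c_0+C\eta$. Finally, if $\ell$ is tangent to $v$ at $x_0\in B(2\rho)$, then $w-\ell$ is concave, at least $-C\eta$ at $x_0$, and at most $C\eta$ within distance $\rho/2$ of $x_0$. This gives the last claim. \qed

\section{Comparing Two Horizons Globally}\label{sec:global}
Assume $u\le0$; Section~\ref{sec:main} reduces to this case. Fix infinite integers $T,T'$ with $T'\ge T^j$ for all standard $j$. Put $\eps=T^{-1/2}$ and $\eps'=T'^{-1/2}$. Let $K_0\subset\R$ be a countable real closed field over which the game is defined.

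\subsection{Lifting to a Cone}
The term $Tc$ is much larger than $\sqrt T$. We absorb it into a new coordinate by setting
\[
\cC=\{X=(p,q):p\in\mathcal P,\ q\ge-c(p)/\eps\},\qquad \mathcal D=\{X\in\cC:m(p)+q=1\}.
\]
Define $\cC'$ likewise from $\eps'$. Let $n=\dim\cC$. Inequalities between vectors refer to the order of the relevant cone. The slice $\mathcal D$ is bounded and contains a relative ball of radius $\asymp\eps$.

Step $i$ of a martingale in $\mathcal D$ has \emph{duration} $\eps^2$ and \emph{reward} $r_i=\eps G(p_{i+1}\mid\cF_i)+\eps^2q_i$. Since $u\le0$, Cauchy--Schwarz shows that
\begin{equation}\label{eq:skip}
\text{a predictable set of steps of expected duration $\theta\le1$ has expected reward at most $C\sqrt\theta$.}
\end{equation}

On $\cC'$ put $V(s,X)=\eps'W_{sT'}(p)+sq$ for $s\in[0,2]$, interpolating linearly in $s$. By Proposition~\ref{prop:dual}, $0\le V\le C(m(p)+q)$. Being nonnegative, concave and homogeneous, $V(s,\cdot)$ is increasing in the cone order. Fix a small real $\eta$ and a smooth density $\chi$ supported in $(0,\eta)$. For $s\in[0,1]$ let
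\[
w_0(s,X)=\int\chi(t)V(s+t,X)\,dt,\qquad H(X)=\int_0^2V(t,X)\,dt,\qquad w=w_0+\eta H .
\]
Constants may now depend on $\eta$. For $j\le2$, the functions $CH\pm\partial_s^jw_0$ are nonnegative, concave and homogeneous in $X$. By \eqref{eq:W}, a step from a finite $X$ to $X_+=(p_+,q_+)\in\cC'$ satisfies
\begin{equation}\label{eq:bell}
G(p_+)/\eps'+q+\eps'^{-2}\big(\E w_0(s,X_+)-w_0(s,X)\big)\le\partial_sw_0(s,X)+C\eps'^2 .
\end{equation}

\subsection{Matchings}
Let $\val x=\st(\log|x|/\log\eps)\in[-\infty,\infty]$. Let $\cO=\{\val\ge0\}$ and $\mm=\{\val>0\}$. Thus $\cO$ is the valuation ring of numbers that are at most subpolynomially large, and $\mm$ consists of the polynomially small ones. \emph{Residues} are taken in $\cO/\mm$.

\begin{definition}[Matching]
A matching is an ordered-field embedding $\sigma$ of a countable real closed field $K\supset K_0(\eps)$ into $\sR$ that fixes $K_0$, sends $\eps$ to $\eps'$, and has $\sigma x-x\in\mm$ for $x\in K\cap\cO$.
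\end{definition}
Every embedding with $\sigma\eps=\eps'$ has $\val\sigma x=\infty$ for $x\in\mm$. In particular, there is a matching on $K_0\langle\eps\rangle$.

\begin{lemma}\label{lem:ext}
A matching on $K$ extends to $K\langle z\rangle$ for every $z$. If $z\in\cO$ has residue transcendental over the residue field of $K$, one can take $\sigma z=z$.
\end{lemma}
\begin{proof}
In the transcendental case, let $P$ be a polynomial over $K$ with largest coefficient $1$. Then $P(z)$ and $(\sigma P)(z)$ have the same nonzero residue. This gives the extension to $K(z)$. The extension to the real closure fixes residues too, because they are algebraic over fixed ones and order is preserved. In general, if the residue field grows, then $K\langle z\rangle$ is generated by an element of this kind. If it does not grow, any ordered extension is a matching, and one exists by saturation.
\end{proof}

Let $x\in\mathcal D$ be at distance at least $\eps^7$ from the relative boundary. Among linear functionals that are nonnegative on $\cC$ and equal $1$ at $x$, choose $n$ with maximal determinant. Let $\lambda_x$ be their sum and $A(x)$ the inverse of their matrix. By Cramer's rule, $X\le\lambda_x(X)x$ on $\cC$; in particular $\lambda_x\ge1$ on $\mathcal D$. Also
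\[
L(x):=\{z:-tx\le z\le tx\text{ for some }t\in\cO\}=A(x)\cO^n,\qquad 0\le\val\det A(x)\le C .
\]
A \emph{frame} at $x$ is a matrix $g$ with $g\cO^n=L(x)$. A \emph{partner} of $g$ is its image $g'=\sigma g$ under a matching. With $\Lambda=g'g^{-1}$, every extension of $\sigma$ satisfies
\begin{equation}\label{eq:close}
\sigma z\in\Lambda z+g'\mm^n\qquad\text{for }z\in L(x).
\end{equation}
Vectors in $g'\mm^n$ lie between $\pm t\,\sigma x$ for some $t\in\mm$. Define
\[
\uw(s,x)=\inf_\sigma\st w(s,\sigma x)=\inf_{g'}\st w(s,\Lambda x).
\]

We now show that one linear map works on a polynomially large region. For $\gamma>0$ put
\[
\hat\Lambda X=\Lambda\big(X+\eps^{\sqrt\gamma}\lambda_x(X)x\big),\quad \hat w(s,X)=w(s,\hat\Lambda X),\quad \Omega=\{X\in\mathcal D:\eps^\gamma x\le X\le\eps^{-\gamma}x\}.
\]
Let $\varrho=\log^{-2}(1/\eps)$. Fix reals $s_0$ and $\pi_0>0$, and an internal function $f_0\ge0$ on $\mathcal D$ with $\st f_0\le\uw(s_0,\cdot)$. Call $g'$ \emph{$\gamma$-valid} if the following internal conditions hold.
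\begin{itemize}
\item[(V1)] $\hat\Lambda\cC\subset\cC'$.
\item[(V2)] Let $s\le1$. For every internal martingale in $\mathcal D$ started at $x$, and every stopping time $\tau\le sT$ no later than its exit from $\Omega$,
\[
\E\Big[\sum_{i<\tau}r_i+\hat w(s-\tau\eps^2,X_\tau)\Big]\le\hat w(s,x)+\eta\,\E\big[\tau\eps^2+|X_\tau-x|^2\big]+\varrho^{1/4}.
\]
\item[(V3)] $\hat w(s,X)\ge f_0(X)-\pi_0-C(s-s_0)$ for all $s\ge s_0$ and all $X\in\mathcal D$ with $\lambda_x(X)\le\eps^{-\gamma}$.
\end{itemize}

\begin{lemma}\label{lem:valid}
Every partner is $\gamma$-valid for every infinitesimal $\gamma\ge\varrho^{1/4}$.
\end{lemma}
\begin{proof}
The number $\eps^{\sqrt\gamma}$ exceeds all of $\mm$. So \eqref{eq:close} gives $\hat\Lambda X\ge\sigma X+\frac12\eps^{\sqrt\gamma}\lambda_x(X)\sigma x$ for $X\in\cC\cap L(x)$. This proves (V3) and, by scaling, (V1). It also shows that $\hat\Lambda$ maps $\mathcal D^+=x+(1+\eps)(\mathcal D-x)$ into $\cC'$.

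For (V2), put $h=H\circ\hat\Lambda-|\cdot|^2$ and $\hat w_0=w_0\circ\hat\Lambda$. Let $\Phi$ be the barrier of the relative interior of $\{(X,t):X\in\mathcal D^+,\ -\eps^{-C}\le t\le h(X)\}$, and write $X^\circ=(X,h(X)-\varrho)$. For $X\in\mathcal D$, the point $X^\circ$ is at distance at least $\eps^C$ from the boundary. So $\Phi(X^\circ)$ oscillates by $O(\varrho^{-1/2})$.

\emph{One chart.} For $X\in\Omega$, write the projection of the unit ball of $\|\cdot\|_{X^\circ}$ as $\{X+Mz:|z|<1\}$. Then $h(X+Mz)+h(X-Mz)\ge2h(X)-2\varrho$, so $|M|\le\sqrt\varrho$. Since $X\pm Mz\in\mathcal D^+$, we also have $\pm Mz\le2|z|X$. It follows that
\[
\bar w(z)=\varrho^{-1}\big(\hat w_0(s,X+Mz)-\text{a tangent plane at }z=0\big)
\]
is finite on $B(1)$. It also follows that $\partial_s\hat w_0(s,X+Mz)=c_0+O(|z|)$ wherever $X+Mz\in\mathcal D$, with $c_0$ finite.

Consider the local game with $\mathbf a=(\eps,X,M,\varrho)$ and $e=\eps/\sqrt\varrho$. Its reward is $\max\{G(p_+)/\eps+q,\,-C\}$ for the step from $X+Mz$ to $X+M(z+e\zeta)$, where $C>|c_0|$. Extend $\sigma$ to $\mathbf a$, and let $\mathbf a'=\sigma\mathbf a$. We have $\eps^{\sqrt\gamma-2\gamma}/\varrho^2\approx0$. So by \eqref{eq:close}, for $|z|\le1/4$, the points $\sigma X+(\sigma M)z$ and $\hat\Lambda(X+Mz)$ agree in the cone order up to factors $1\pm\varrho^2$. Thus, by \eqref{eq:bell}, $\bar w$ is infinitely close to a concave function with $\mathcal L_{\mathbf a'}\le c_0+C\rho$ on $B(3\rho)$, for any small real $\rho$. Apply Theorem~\ref{thm:local} with $\kappa=\rho^3$.

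Run the martingale from $X$ until $|z|>\rho$, or until the elapsed duration $t$ reaches $\rho^2\varrho$, or until $\tau$. Sum the inequality for $\mathcal L_{\mathbf a}v$, replace $v$ by $\bar w$ at both ends, and expand in $s$. With $z$ the final position,
\[
\E\Big[\sum r_i+\hat w_0(s-t,X_{\rm end})\Big]\le\hat w_0(s,X)+C\,\E\big[\rho t+\rho^3\varrho+\rho^2\varrho|z|\mathbf 1_{|z|>\rho}\big].
\]

\emph{Summing over charts.} Repeat until $\tau$. Except in the last chart, the term $\rho^3\varrho$ is at most one of the other two error terms. Moreover $|z|\mathbf 1_{|z|>\rho}\le C\omega(|z|)/\rho$. The mean of $X_{\rm end}^\circ-X^\circ$ is vertical, so Proposition~\ref{prop:bar} gives
\[
\varrho\,\E\omega(|z|)\le\varrho\big(\E\Phi(X_{\rm end}^\circ)-\Phi(X^\circ)\big)+C\big(h(X)-\E h(X_{\rm end})\big).
\]
The right side telescopes. The total error is at most $C\rho\,\E[\tau\eps^2+h(x)-h(X_\tau)]+C\sqrt\varrho$. Choose $\rho$ with $C\rho\le\eta$. The term $\eta H$ in $w$ pays for the decrease of $H\circ\hat\Lambda$, and (V2) follows.
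\end{proof}

To obtain a real $\gamma$, we group partners by accuracy. Choose rational functions $\mathbf h$ over $K_0(\eps)$ such that the residues of $\mathbf h(g)$ form a transcendence basis, over $K_0$, of the residue field of $K_0(\eps,g)$. For real $\nu>0$, call $g'$ a \emph{$\nu$-partner} if $(\eps',g')$ and $(\eps,g)$ have the same type over $K_0$ and $\val(\mathbf h(g')-\mathbf h(g))\ge\nu$.

Every element of $K_0\langle\eps,g\rangle\cap\cO$ is congruent modulo $\mm$ to an element of $K_0\langle\mathbf h(g)\rangle$. Hence the partners are exactly the $\nu$-partners for $\nu>0$. For fixed $\nu$, the $\nu$-partners form a countable intersection of internal sets. Lemma~\ref{lem:valid} and saturation therefore give
\begin{equation}\label{eq:over}
\text{for each }g\text{ and }\nu,\text{ all $\nu$-partners are $\gamma$-valid for all sufficiently small real }\gamma>0 .
\end{equation}
For a random frame, saturation also shows that validity of all $\nu$-partners is a measurable event, and that the infimum $\uw^\nu$ of $\st w(s,\Lambda x)$ over $\nu$-partners is measurable. As $\nu\downarrow0$, $\uw^\nu\downarrow\uw$.

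\subsection{Technical Lemma: Switching Between Linear Maps}
Fix an internal martingale in $\mathcal D$, of duration at most $1$, that stays at distance at least $\eps^7$ from the boundary. For real $t$, let $X_t,\cF_t,A_t,L_t$ refer to step $\lfloor tT\rfloor$. Put $\uw_t=\uw(1-t,X_t)$ and $\alpha_t=\val\det A_t$.

For $t\le t'$, the variable $\lambda_{X_t}(X_{t'})$ has conditional mean $n$, so it is almost surely finite. Comparing determinants, we get, almost surely,
\begin{equation}\label{eq:nest}
\eps^{\alpha_{t'}-\alpha_t}L_t\subset L_{t'}\subset L_t .
\end{equation}
The same holds at stopping times.

We use \emph{generic frames} $g_t=A_t\Gamma_t$. Here the entries of the real matrices $\Gamma_t$ are algebraically independent over the standard parts of the field generated by $K_0$, $\eps$, and the $A_s$, for $s$ rational or among the finitely many times in use. By Fubini's theorem, Lebesgue-almost every choice of the $\Gamma_t$ is almost surely generic. Up to a unit of $\cO$, a polynomial over that field is as large at generic frames as its maximum over matrices with columns in the corresponding modules. So \eqref{eq:nest} gives:
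\begin{itemize}
\item[(G)] When the times of the frames vary within $[t,t']$, the valuation of a fixed rational function of generic frames changes by at most $C(\alpha_{t'}-\alpha_t)$, where $C$ depends only on its degree.
\end{itemize}

\paragraph{Labels.} The image of $L_{t'}$ in $L_t/\mm L_t$ is constant for $t'>t$ close to $t$. Call it $E_t$, and let $k_t$ be its dimension. Let $Y$ consist of $k_t$ columns of such an $A_{t'}$, with $t'$ rational, that span $E_t$. Let $g,\tilde g$ be jointly generic frames at time $t$. In the frame $g$, the span of $Y$ is the graph of a matrix $y$ over the first $k_t$ coordinates. The entries of $y$ lie in $\cO$ and are rational in $(g,Y)$. Consider the tuple
\[
\mathbf u=(\mathbf h(g),\,y,\,\mathbf h(\tilde g)).
\]
Choose, greedily from the left, a subtuple $\mathbf u_I$ whose residues form a transcendence basis. For each $i\notin I$, choose a polynomial $R_i(\mathbf u_I,u_i)$ over $K_0$ that has the residue of $u_i$ as a simple root.

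The \emph{label} $\ell_t=(k_t,\mathbf h,I,(R_i))$ is the first valid choice in a fixed enumeration. It takes countably many values, does not depend on the generic frames or on $Y$, and is $\cF_{t'}$-measurable for all $t'>t$. It is determined by valuations of countably many rational functions of generic frames. By (G), these are limits of their values at rational times wherever $\alpha$ is continuous. So $\ell$ has a jointly measurable version.

Call $t$ \emph{regular} if the average of $\mathbb P(\ell_s\ne\ell_t)$ over $|s-t|\le\delta$ tends to $0$ with $\delta$. Almost every $t$ is regular, by Lebesgue differentiation. At a regular time, $\ell_t$ is a limit in probability of earlier labels, so it is $\cF_t$-measurable.

Let $t<t'$ be regular times with the same label. Call $(t,t')$ \emph{$\nu$-linked} if there is a matrix $y$ over $\cO$ such that the columns of $g_t\binom Iy$ lie in $L_{t'}$ and
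\[
\val R_i\big(\mathbf h(g_t),y,\mathbf h(g_{t'})\big)\ge\nu\qquad\text{for all }i\notin I .
\]
By saturation, this event is $\cF_{t'}$-measurable.

\begin{lemma}\label{lem:switch}
Let $t\le\tau\le t''<t'$, where $\tau$ is a stopping time, and let $\sqrt\gamma<\nu/2$. Almost surely, the following holds if $\ell_t=\ell_{t''}=\ell_{t'}$ and $(t,t')$ is $\nu$-linked. For every $\gamma$-valid $\nu$-partner of $g_t$, there is a matching $\sigma$ such that $\sigma g_{t'}$ is a $\nu$-partner and
\[
\sigma X_{t'}\le\hat\Lambda(X_{t'}+\theta X_\tau)\qquad\text{for every real }\theta>0 .
\]
\end{lemma}
\begin{proof}
Let $\mathbf u=(\mathbf h(g_t),y,\mathbf h(g_{t'}))$ and $Y=g_t\binom Iy$. The residue of $Y$ spans $E_t$. We claim that $\mathbf u_I$ has algebraically independent residues. For the first two blocks this is part of $\ell_t$. By $\ell_{t'}$, the selected residues of the third block are rational functions of $\Gamma_{t'}$ with Jacobian of full rank. They therefore stay independent over any field over which $\Gamma_{t'}$ is generic, and the claim follows.

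By Lemma~\ref{lem:ext}, extend the matching $g_t\mapsto g'$ so that it fixes the selected entries of the last two blocks. Then extend it arbitrarily to the other quantities in use. We have $\sigma\mathbf u-\mathbf u\in\mm$ and $\val(\sigma\mathbf u_I-\mathbf u_I)\ge\nu$. Both $R_i(\mathbf u)$ and $R_i(\sigma\mathbf u)$ have valuation at least $\nu$. The roots are simple, so $\val(\sigma\mathbf u-\mathbf u)\ge\nu$. Thus $\sigma g_{t'}$ is a $\nu$-partner and $\val(\sigma y-y)\ge\nu$.

The image of $L_{t'}$ in $L_\tau/\mm L_\tau$ has dimension at most $k_{t''}=k_t$. The columns of $Y$ are independent in it, so they span it. Write $X_{t'}=Yb+b'$, with $b\in\cO^{k_t}$ and $b'\in\mm L_\tau\subset\mm L_t$. Then
\[
z:=\Lambda^{-1}\sigma X_{t'}-X_{t'}=Y(\sigma b-b)-b'+g_t\binom{0}{(\sigma y-y)\sigma b}+g_t\,\sigma(g_t^{-1}b').
\]
The first two terms lie in $\mm L_\tau$ and the last two in $\eps^\nu L_t$. So $z\le\theta X_\tau+\eps^{\nu/2}X_t$. By the definition of $\hat\Lambda$, we have $\hat\Lambda^{-1}\sigma X_{t'}=X_{t'}+z-\beta X_t$ with $\beta\ge\eps^{\sqrt\gamma}/2>\eps^{\nu/2}$. Now apply (V1).
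\end{proof}

\begin{lemma}\label{lem:long}
Let $a$ be regular and $\pi>0$. There are arbitrarily small $\delta$ for which some predictable internal set $\mathcal I$ of steps in $[a,a+\delta]$ omits expected duration at most $C\pi\delta$ and satisfies
\[
\st\E\sum_{i\in\mathcal I}r_i+\E\uw_{a+\delta}\le\E\uw_a+\eta\big(\delta+\st\E|X_{a+\delta}-X_a|^2\big)+C\pi\delta .
\]
\end{lemma}
\begin{proof}
\emph{Parameters.} Let $Y\subset L_{t_*}$ span $E_a$, where $t_*>a$ is a random rational time. Let $\nu_*>0$ be the minimum of $1$ and the valuations of the $R_i$ in the definition of $\ell_a$. With $C$ the constant that (G) gives for these relations, let
\[
\mathcal B=\{a+\delta<t_*,\quad C(\alpha_{a+\delta}-\alpha_a)<\nu_*/2,\quad\nu_*\ge2\nu\}.
\]
On $\mathcal B$, the single matrix $Y$ shows, through (G), that any two of our regular times in $[a,a+\delta]$ with label $\ell_a$ are $\nu$-linked. After removing countably many times from the regular ones, $\alpha$ is almost surely continuous at $a$. Now choose, in order:
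\begin{enumerate}
\item $\delta$ so small that the first two conditions of $\mathcal B$ fail with probability at most $\pi$, and that $\mathbb P(\ell_t\neq\ell_a)\le\pi$ for all $t\in[a,a+\delta]$ outside a set of measure $\pi\delta$.
\item For (V3): $s_0=1-a-\delta$, $\pi_0=\pi\delta$, and, by inner regularity, $f_0$ with $\E\st f_0(X_{a+\delta})\ge\E\uw_{a+\delta}-\pi\delta$.
\item $\nu$, then $\gamma<\nu^2/4$, so that $\mathbb P(\mathcal B)\ge1-2\pi$ and the following holds. Call $(t,\Gamma_t)$ usable if, with probability at least $1-\pi\delta$, all $\nu$-partners of $g_t$ are $\gamma$-valid. A non-null set of $\Gamma_a$ is usable and has $\E\uw_a^\nu\le\E\uw_a+\pi\delta$. The times with a non-null set of usable $\Gamma_t$ have outer measure at least $(1-\pi)\delta$. This is possible by \eqref{eq:over}, since outer measure is continuous along increasing unions.
\item A length $\Delta\le\pi\delta\gamma$, and regular times $a=t_0<t_1''<t_1<t_2''<t_2<\dots<t_J<a+\delta$, each with $\mathbb P(\ell_t\ne\ell_a)\le\pi$. We take the $t_j$ among the times in item 3, with $t_j''$ very close to $t_j$. We arrange that the intervals $[t_j,\min(t_j+\Delta,t_{j+1}'')]$, $j\ge1$, cover all but $C\pi\delta$ of $[a,a+\delta]$, where $t''_{J+1}=a+\delta$.
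\item Usable matrices $\Gamma_{t_0},\Gamma_{t_1},\dots$ as in item 3, one after another, so that they are almost surely jointly generic.
\end{enumerate}

\emph{The steps that are kept.} Call $j$ \emph{good} if all $\nu$-partners at $t_j$ are $\gamma$-valid and, for $j\ge1$, $\ell_{t_j''}=\ell_{t_j}=\ell_a$. If $0$ is not good, keep no steps; this costs $O(\pi\delta)$. Otherwise start at index $0$ with an empty run. At an index $j\ge1$, \emph{run} from $t_j$ until the end of its interval or the exit from $\Omega$, and keep those steps. After a run, wait for the next good index $j'$. If there is one and $(t_j,t_{j'})$ is $\nu$-linked, continue from $j'$. Otherwise keep no further steps.

On $\mathcal B$, every good index is visited. If a run ends by leaving $\Omega$, then $\alpha$ has grown by at least $\gamma$, by \eqref{eq:nest}. This happens at most $C/\gamma$ times and wastes duration at most $C\Delta/\gamma$. So the expected omitted duration is $O(\pi\delta)$.

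\emph{The inequality.} Condition on $\cF_{t_j}$ at a visited index, and fix any $\nu$-partner. Let $\tau$ be the end of the run and $s=1-\tau$. If we continue, put $t'=t_{j'}$ and $Z=\uw^\nu_{t'}$. If not, put $t'=a+\delta$ and $Z=\st f_0(X_{t'})-\pi_0$. By Lemma~\ref{lem:switch} in the first case and (V3) in the second,
\[
\st\hat w(s,X_{t'}+\theta X_\tau)\ge Z-C(t'-\st\tau)\qquad\text{almost surely.}
\]
Since $\hat w$ is concave and homogeneous, $\E\hat w(s,X_{t'}+\theta X_\tau)\le(1+\theta)\E\hat w(s,X_\tau)$. Use Fatou's lemma and (V2), let $\theta\to0$, and take the infimum over partners. Thus $\uw^\nu_{t_j}$ is at least the conditional expectation of
\[
(\text{reward of the run})-\eta\big(\tau-t_j+|X_\tau-X_{t_j}|^2\big)+Z-C(t'-\tau).
\]
Sum over the visited indices. The finitely many events involved agree with internal adapted events up to null sets.
\end{proof}

\begin{theorem}\label{thm:comp}
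For every matching $\sigma$ defined at $X_0$, $\ \st\E\sum_ir_i\le\st V(1,\sigma X_0)$.
\end{theorem}
\begin{proof}
For any $t<t'$, condition (V3) and the concavity of $\hat w$ give $\E\uw_{t'}\le\E\uw_t+C(t'-t)$. By Vitali's covering theorem, finitely many disjoint intervals from Lemma~\ref{lem:long} cover all but $\pi$ of the duration. Chain the inequalities over these intervals and the gaps between them. Bound the omitted rewards by \eqref{eq:skip}, use $\uw\ge0$, and let $\pi\to0$. This gives
\[
\st\E\sum_ir_i\le\st w(1,\sigma X_0)+\eta(1+\st\operatorname{diam}(\mathcal D)^2).
\]
Since $V(s,X)/s$ is nonincreasing, $w_0(1,\cdot)\le(1+\eta)V(1,\cdot)$. The function $H$ does not depend on $\eta$. Let $\eta\to0$.
\end{proof}

\subsection{Main Result: Existence of the Constant}\label{sec:main}
\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, let $U$ be compact, convex and semialgebraic, and let $p$ lie in its relative interior. Then the limits
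\[
\lim_{T\to\infty}\frac{\sup_UW_T-T\max_Uu}{\sqrt T}\qquad\text{and}\qquad\lim_{T\to\infty}\frac{W_T(p)-Tc(p)}{\sqrt T}
\]
exist and lie in $[0,\infty)$.
\end{theorem}
\begin{proof}
Both sequences are bounded and nonnegative by Proposition~\ref{prop:dual}. Subtracting a constant vector from $f$ subtracts a linear function from $u$, $c$ and $W_T/T$. For the first limit, subtract $(\max_Uu)\,m$. For the second, subtract a tangent plane to $c$ at $p$. Now $u\le0$, and the linear term in the numerator is zero.

Choose $T_j\to\infty$ realizing the limit superior, and $T_j'\ge T_j^j$ realizing the limit inferior. These sequences define $T$ and $T'$ in $\sR$. Let $(P_i)$ be an internal martingale in $U$ whose total reward, multiplied by $\eps$, is infinitely close to the limit superior. For the second limit, it starts at $p$.

Fix a real $\theta>0$. Put $N=\lfloor(1-\theta)T\rfloor$ and $Q_i=-\E[c(P_N)\mid\cF_i]/\eps$ for $i\le N$. Concavity of $c$ gives $(P_i,Q_i)\in\cC$. Write $G_i=G(P_{i+1}\mid\cF_i)$. By Proposition~\ref{prop:dual}(c), up to an infinitesimal,
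\[
\limsup\le\sum_{i<N}\eps\E G_i-(1-N\eps^2)Q_0+C\sqrt\theta=\sum_{i<N}\E[\eps G_i+\eps^2Q_i]-Q_0+C\sqrt\theta .
\]
The first sum is at most $C$, so $Q_0$ is finite.

Weight the probability by $(1+Q_N)/(1+Q_0)$. Then $X_i=(P_i,Q_i)/(1+Q_i)$ is a martingale in $\mathcal D$. By homogeneity, its reward is the last sum divided by $1+Q_0$. Replace $X_i$ by $(1-\eps^5)X_i+\eps^5x^\circ$, where $x^\circ$ is a $K_0\langle\eps\rangle$-definable center of a ball of radius $\asymp\eps$ in $\mathcal D$. This changes the reward infinitesimally and keeps the martingale away from the boundary.

Let $\sigma$ be any matching defined at $(P_0,Q_0)$. Write $\sigma X_0$ as a multiple of $(p',Q')$ with $p'\in U$. Then $Q'\approx Q_0$ and $p'=\sigma P_0+O(\eps'^5)$. Theorem~\ref{thm:comp} gives
\[
\limsup\le\st\big(\eps'W_{T'}(p')\big)+C\sqrt\theta .
\]
For the first limit, $W_{T'}(p')\le\sup_UW_{T'}$. For the second, take $p$ to be defined over $K_0$, so that $\sigma P_0=p$. The concave function $W_{T'}$ is $CT'$-Lipschitz near the interior point $p$, so $\eps'W_{T'}(p')\approx\eps'W_{T'}(p)$. In both cases $\limsup\le\liminf+C\sqrt\theta$. Let $\theta\to0$.
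\end{proof}

\section{Applications}\label{sec:app}
\subsection{Approachability, Regret, and Incomplete Information}
\begin{corollary}\label{cor:ba}
Under Assumption~\ref{as}, expansion \eqref{eq:goal} holds for some $v,\kappa\ge0$.
\end{corollary}
\begin{proof}
Intersecting $S$ with a large ball $B(R)$ does not change the relevant distances. Let $\sigma_S$ be the support function of the result. For $U=\{(\theta,s):|\theta|\le1,\ \sigma_S(\theta)\le s\le R\}$ and the payoff $(f,-1)$, the loss of Section~\ref{sec:pre} is $T$ times the distance. Apply Proposition~\ref{prop:dual}(a) and Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}
In every finite zero-sum repeated game with incomplete information on one side and observed actions, $\sqrt T\,(v_T(p)-\cav u(p))$ converges for every prior $p$.
\end{corollary}
\begin{proof}
Delete the states of prior probability zero. Then apply Proposition~\ref{prop:dual}(b) and Theorem~\ref{thm:main}.
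\end{proof}

With $S=\{0\}$, Corollary~\ref{cor:ba} gives a sharp constant for GEQ in two settings. The first is a bounded semialgebraic class of affine vector fields on a compact convex semialgebraic decision set, with error $|T^{-1}\sum_tg_t(\theta_t)|$. The second is a finite class $\mathcal G$ of bounded semialgebraic fields, when the Learner randomizes and is charged the expected vector. There one takes $A$ to be the closed convex hull of the points $(g(\theta))_{g\in\mathcal G}$.

Theorem~\ref{thm:main} also applies directly to the maximum of any compact convex semialgebraic family of biaffine payoffs. This covers external, swap and linear $\Phi$-regret with semialgebraic data. It shows that the limit defining the rate of \citet{DMMSS} exists for every approachable semialgebraic instance, with value $-\infty$ when $\max_Uu<0$.

\subsection{Failure Without Semialgebraicity}
\begin{theorem}
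There are compact convex action sets and a biaffine payoff in $\R^4$ for which the negative orthant is approachable and $\liminf\sqrt T\Err_T=0<\limsup\sqrt T\Err_T$.
\end{theorem}
\begin{proof}
Put $\theta_k=2^{-k}$, $\beta_1=10^{-3}$, $\alpha_k=\beta_k^3$ and $\beta_{k+1}=\alpha_k^3$, and let all three vanish at $k=\infty$. Nature chooses $k\in\mathbb N\cup\{\infty\}$ and $b\in\{\pm1\}$. The Learner chooses $(m,m',a,x)$ with $m,a\in[0,1]$, $m^2\le m'\le1$ and $|x|\le1-a$. The payoff coordinate indexed by $(p_1,p_2)\in\{\pm1\}\times\{0,1\}$ is
\[
\big[m'-\theta_k^2-2p_2(m-\theta_k)\big]+b\big((1-a)p_1-x\big)+\beta_ka-\alpha_k .
\]
Taking the convex hull of Nature's vectors $(\theta_k,\theta_k^2,\alpha_k,\beta_k,b)$ makes the game biaffine without changing $\varphi$. Playing $(p_2,p_2^2,0,p_1)$ verifies Blackwell's condition at every $p$ in the rectangle. Up to a factor $2$, $T\Err_T$ is the positive part of the minimax largest coordinate of the total payoff.

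Let $T=\lceil\beta_k^{-4}\rceil$, and let Nature play $k$ with independent uniform signs. At $p_2=\theta_k$ the bracket is nonnegative. With $s=\E\sum_ta_t$, the expected largest coordinate is therefore at least
\[
\sqrt{T/2}-\sqrt s+\beta_ks-\alpha_kT\ge\sqrt{T/2}-1/(4\beta_k)-\alpha_kT=\sqrt{T/2}-o(\sqrt T).
\]

Now let $T=\lceil\alpha_k^{-4}\rceil$, and write $\vartheta_t$ for Nature's value of $\theta$ in round $t$. The Learner plays $m_{t+1}=(m_t+\vartheta_t)/2$ and $m_t'=m_t^2$. The bracket then equals $2(m_t-p_2)^2-2(m_{t+1}-p_2)^2-\frac12(m_t-\vartheta_t)^2$. Since $\vartheta_t-\vartheta_{t-1}=(\vartheta_t-m_t)+(m_{t-1}-\vartheta_{t-1})/2$, the brackets sum to at most $2-\frac29\sum_t(\vartheta_t-\vartheta_{t-1})^2$.

Call a round heavy if Nature's index is at most $k$, and let $h$ count the heavy rounds. Right after a heavy round, the Learner plays $a=0$ and chooses $x$ by online gradient descent. These rounds contribute at most $C\sqrt h$ through the second term. In all other rounds the Learner plays $a=1$ and $x=0$. If such a round is heavy with index $j$, and is not the first round, then $\frac29(\vartheta_t-\vartheta_{t-1})^2\ge\theta_j^2/18\ge\beta_j$. So every coordinate is at most
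\[
3+\beta_{k+1}T+C\sqrt h-\alpha_kh\le3+\beta_{k+1}T+C^2/\alpha_k=o(\sqrt T).\qedhere
\]
\end{proof}

\section{Discussion}
Every semialgebraic approachability problem with payoff affine in the Learner's action has a well-defined constant at order $T^{-1/2}$, and so does every finite Aumann--Maschler game. The proof gives neither a formula for the constant nor a bound on the remainder, and it would be useful to know whether the constant is computable. Affinity in the Learner's action is used in Proposition~\ref{prop:dual}. The theorem therefore does not cover deterministic GEQ with arbitrary nonlinear vector fields, or error measured on sampled payoffs. We do not know whether a sharp constant exists in those models.

\end{document}
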